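# Smoothness-Adaptive Dynamic Pricing without Self-Similarity: A Convex Shape Constraint and Its Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of dynamic pricing with $\beta$-Hölder demand is $\widetilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$. Ye and Jiang showed that this rate is unattainable when $\beta$ is unknown, and recovered it under self-similarity. We ask whether a shape constraint can do the same. For monotonicity, convexity and their higher-order versions it cannot: we determine their minimax rates and show that each either lowers the rate or fails to permit adaptation. We then give a convex constraint that succeeds. It requires demand, as a function of the discount from the choke price, to have nonnegative sine coefficients. It involves neither $\beta$ nor any constant, and it preserves the minimax rate for every $\beta$. Under it, one policy is optimal up to logarithms for all $\beta\le2$. The value $2$ is sharp, and we characterize all attainable regret exponents on $0<\beta<\infty$.

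## 1 INTRODUCTION

A seller who does not know her demand curve must learn it from the prices she posts. If the curve is Hölder smooth of known order $\beta$, the optimal regret over $T$ periods is $\widetilde\Theta(T^{\theta(\beta)})$, where
$$\theta(\beta)=\frac{\beta+1}{2\beta+1}$$
(Wang et al., 2021; Ye and Jiang, 2024). Ye and Jiang proved that no policy attains this rate for two different values of $\beta$. They sought an additional condition that *permits adaptation* and also *preserves complexity*, meaning that the minimax rate is unchanged. Their answer is self-similarity, a lower bound of order $h^\beta$ on the error of polynomial approximation at scale $h$.

Self-similarity assumes that the curve is rough in a way that reveals $\beta$. It is therefore a different assumption for each $\beta$, and it involves unknown constants. It can also be lost when markets are pooled, since the average of $f+g$ and $f-g$ is $f$, however rough $g$ is. Convex shape constraints have none of these drawbacks. Ye and Jiang set them aside because the familiar ones either simplify the problem or do not help with smoothness. This leaves a question:

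*Can one convex shape constraint, making no reference to $\beta$, both permit adaptation and preserve complexity?*

We give such a constraint and determine exactly how far it goes.

- **Classical Constraints Fail:** For $k$-monotone demand the minimax exponent is $\theta(\max\{\beta,k\})$. Complexity drops when $\beta<k$, and adaptation is impossible between any two exponents that are at least $k$ (Theorem 1).
- **A Constraint That Works:** Sine-positive demand curves form a convex class that includes linear demand and a family of Hotelling markets with arbitrary atomless tastes. The class preserves complexity for every $\beta$ (Theorem 2). A policy that knows neither $\beta$ nor the Hölder constant has regret $\widetilde O(T^{\theta(\beta)})$ for all $\beta\le2$ (Theorem 3).
- **The Exact Limit:** The minimal attainable regret exponents on this class are
$$\vartheta_m(\beta)=\max\Big\{m,\ \theta(\beta),\ 1-\frac{ms}{s+1}\Big\},\qquad s=\max\{\beta,2\},\quad m\in[\tfrac12,\tfrac35].\tag{1}$$
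In particular, adaptation over a nondegenerate interval of smoothness levels is possible if and only if the interval lies in $(0,2]$ (Theorem 4).

**Organization and Notation.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 introduces the constraints and states the lower bounds. Section 5 gives the adaptive policy, and Section 6 concludes. Deferred proofs are in the appendices. We write $\ell=\lceil\ln T\rceil$ and assume $T\ge3$. The constants $c,C>0$ may change from line to line, and tildes hide powers of $\ell$.

## 2 Related Literature

**Dynamic Pricing with Demand Learning.** Kleinberg and Leighton (2003) obtained the $T^{2/3}$ rate for arbitrary valuations. Wang et al. (2021) treated known integer smoothness. Ye and Jiang (2024) is the closest work to ours. Gong and Zhang (2025) removed the need to know the Hölder constant, but still use self-similarity when $\beta$ is unknown.

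**Continuum-Armed Bandit Problems.** Locatelli and Carpentier (2018) showed, for exponents at most one, that regret $B$ on a smoother class forces regret of order $TB^{-\beta/(\beta+1)}$ on the $\beta$-Hölder class. Hadiji (2019) characterized the admissible exponents and attained them by coarsening the discretization over time. Liu et al. (2021) studied higher smoothness through model selection. We borrow the testing argument of Locatelli and Carpentier, and Hadiji's formulation and coarsening idea.

Adaptation is known to be possible under self-similarity (Gur et al., 2022; Cai and Pu, 2022; Ma and Cai, 2025), with a known optimal value (Locatelli and Carpentier, 2018), or under unimodality (Combes et al., 2020). None of these conditions defines a convex class, and unimodality lowers the rate. We know of no earlier convex condition that both permits adaptation and preserves complexity.

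**Adaptivity in Statistics.** Self-similarity comes from the theory of confidence bands (Giné and Nickl, 2010; Bull, 2012). Shape constraints also yield adaptive bands (Dümbgen, 2003), and Simchowitz et al. (2018) use observable approximation errors to sample convex functions adaptively. It is a classical principle that a function with nonnegative Fourier coefficients is roughest at the origin (Boas, 1967). Our Lemma 2 is a finite-scale version of that principle, in a form that a seller can estimate.

## 3 PRELIMINARIES

**Problem Description.** In period $t$ the seller posts $p_t\in[p_{\min},1]$, where $0<p_{\min}<1$, and observes demand $d_t\in[0,1]$. Given the past, the law of $d_t$ depends only on $p_t$ and has mean $f(p_t)$. We work with the *discount* $x=1-p$ and put
$$b=1-p_{\min},\qquad F(x)=f(1-x),\qquad r(x)=(1-x)F(x),\qquad x\in[0,b].$$
We identify a demand curve with $F$.

**Definition 1 (Hölder Class).** Let $q=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the $F$ whose derivatives of orders $0,\dots,q$ are bounded by $L$ and satisfy $|F^{(q)}(x)-F^{(q)}(y)|\le L|x-y|^{\beta-q}$.

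These classes shrink as $\beta$ grows. Define
$$E_q(h)=\sup_{|I|\le h}\ \inf_{\deg P\le q}\ \sup_I|F-P|,\qquad \omega_T=\sup_{|x-y|\le1/T}|F(x)-F(y)|,$$
where $I$ ranges over subintervals of $[0,b]$ and $P$ over polynomials. On $\mathcal H(\beta,L)$, Taylor's theorem gives $E_q(h)\le Lh^\beta$ whenever $q\ge\lceil\beta\rceil-1$.

**Policy and Regret.** A policy $\pi$ may be randomized and may depend on $T$. Its regret is
$$R^\pi_T(F)=\mathbb E\sum_{t\le T}\big(r^*-r(x_t)\big),\qquad r^*=\sup r.$$
For a class $\mathcal C$, let $R_T^\pi(\mathcal C,\beta,L)$ be the supremum of the regret over $\mathcal C\cap\mathcal H(\beta,L)$ and over all noise laws as above. Our lower bounds use Bernoulli demand unless stated otherwise.

A function $\vartheta:(0,\infty)\to[0,1]$ is *attainable on $\mathcal C$* if one policy satisfies $R_T^\pi(\mathcal C,\beta,L)\le T^{\vartheta(\beta)+o(1)}$ for every $\beta$ and $L$.

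**Pricing with a Given Budget.** Our subroutine takes an exploration budget in place of a smoothness level. It combines Hadiji's coarsening with phased elimination (Lattimore et al., 2020) and barycentric spanners (Awerbuch and Kleinberg, 2008).

> **Algorithm 1: Elimination with budget $B\ge\sqrt T$**
>
> Start with the active set $\{0,b/T,2b/T,\dots,b\}$, and let $K=2\ell+3$. For $i=1,2,\dots$, with $\epsilon_i=2^{-i}$:
>
> 1. Partition $[0,b]$ into $N_i=\lceil B\epsilon_i\rceil$ equal cells.
> 2. In each cell, choose as nodes $\ell+1$ active points that maximize the absolute Vandermonde determinant. If the cell has fewer active points, choose them all.
> 3. Post each node $2\ell\epsilon_i^{-2}$ times. In each cell let $\hat F$ be the polynomial interpolant of the sample means, and put $\hat r(x)=(1-x)\hat F(x)$.
> 4. Keep the active points at which $\hat r$ is within $2K\epsilon_i$ of its maximum over the active set.

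**Lemma 1.** *For every continuous $F$ and every $h\in(0,b]$, the regret of Algorithm 1 over at most $T$ periods is at most*
$$C\ell^4B+C\ell\Big(\frac{T}{Bh}+TE_\ell(h)\Big)+T\omega_T,$$
*where $C$ is an absolute constant.*

The proof is in Appendix C.1. If $\beta$ is known, the choices $B=T^{\theta(\beta)}$ and $h=T^{-1/(2\beta+1)}$ give regret $\widetilde O(T^{\theta(\beta)})$.

## 4 ADAPTIVITY UNDER SHAPE CONSTRAINTS

### 4.1 Difficulty under Classical Constraints

Let $\mathcal M_k$ be the class of *$k$-monotone* demand curves, those for which all divided differences of $F$ of orders $1,\dots,k$ are nonnegative. Thus $\mathcal M_1$ means that demand decreases with price, and $\mathcal M_2$ adds convexity.

**Theorem 1.** *Fix an integer $k\ge1$ and $\alpha,\beta>0$, and let $s=\max\{\beta,k\}$. For every sufficiently large $L$ and all large $T$:*

*(a) Some policy has regret $O(\ell^2T^{\theta(k)})$ uniformly on $\mathcal M_k$, with no smoothness assumption.*

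*(b) $\inf_\pi R_T^\pi(\mathcal M_k,\beta,L)=\widetilde\Theta(T^{\theta(s)})$.*

*(c) If $B\ge\sqrt T$ and $R_T^\pi(\mathcal M_k,\alpha,L)\le B$, then $R_T^\pi(\mathcal M_k,\beta,L)\ge cTB^{-s/(s+1)}$.*

The proof is in Appendices B and C.3. For $k=1$, part (a) is the rate of Kleinberg and Leighton. For decreasing convex demand it gives $T^{3/5}$.

Consider two exponents $\beta<\alpha$. If $\beta<k$, part (b) shows that $\mathcal M_k$ lowers complexity. If $\beta\ge k$, part (c) shows that a policy that is optimal at $\alpha$ has exponent at least
$$\theta(\beta)+\frac{\beta(\alpha-\beta)}{(\beta+1)(2\beta+1)(2\alpha+1)}$$
at $\beta$. So no $\mathcal M_k$ has both properties. This excess is the one found by Locatelli and Carpentier for unconstrained bandits. Here it is at least three times the excess in Theorem 1 of Ye and Jiang.

### 4.2 Sine-Positivity Condition

**Definition 2 (Sine-Positivity).** Let $\mathcal K$ be the set of uniform limits on $[0,b]$ of finite sums $\sum_i a_i\sin(\xi_ix)$ with $a_i\ge0$ and $\xi_i>0$. The class $\mathcal P$ of *sine-positive* demand curves consists of the $F\in\mathcal K$ with values in $[0,1]$.

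The set $\mathcal K$ is a closed convex cone, so $\mathcal P$ is preserved when markets are pooled. Every member has $F(0)=0$, so the highest price is a choke price. For smooth curves, it suffices that price sensitivity be a positive-definite function of the discount.

**Example 1 (Perturbed Linear Demand).** Linear demand $a(1-p)$ with $0\le a\le1$ is sine-positive, because $\sin(\xi x)/\xi\to x$ as $\xi\to0$. So is $x/2+\sum_i a_i\sin(\xi_ix)$ whenever $a_i\ge0$ and $\sum_i a_i\xi_i\le1/2$. The frequencies may be arbitrarily sparse, and no relation between scales is imposed.

**Example 2 (Hotelling Markets).** A customer with taste $Y$ is offered a variant $Y'$ and values it at $1-|Y-Y'|$. Suppose that $Y$ and $Y'$ are independent with the same atomless law, and that a fraction $a$ of visitors are in the market. Then
$$F(x)=a\,\mathbb P(|Y-Y'|\le x)$$
is sine-positive, whatever that law is (Appendix A.1). Exponential and Gumbel tastes give the curves $a(1-e^{-\nu x})$ and $a\tanh(\nu x)$.

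The useful property of $\mathcal P$ is that a few averages near the choke price bound the approximation error everywhere. Let $J=\lceil\log_2T\rceil+2$ and $u_i=b2^{-i}$, and define
$$A_i=\frac1{u_i}\int_0^{u_i}F\quad(0\le i\le J),\qquad \lambda_i=4A_i-2A_{i-1}\quad(1\le i\le J).$$
Each $\lambda_i$ vanishes when $F(x)=ax$.

**Lemma 2.** *If $F\in\mathcal P$, then every $\lambda_i$ is nonnegative, and for $1\le j\le J$,*
$$E_2(u_j)\le\sum_{i=j}^J\lambda_i+\omega_T.$$

The proof is in Appendix A.2.

### 4.3 Lower Bound

**Theorem 2.** *Fix $\alpha,\beta>0$. For every sufficiently large $L$, all large $T$ and every policy $\pi$:*

*(a) $R_T^\pi(\mathcal P,\beta,L)\ge cT^{\theta(\beta)}$.*

*(b) If $B\ge\sqrt T$ and $R_T^\pi(\mathcal P,\alpha,L)\le B$, then*
$$R_T^\pi(\mathcal P,\beta,L)\ge cTB^{-s/(s+1)},\qquad s=\max\{\beta,2\}.$$

*(c) If demand is instead observed with additive standard Gaussian noise, then (b) holds with $s=\max\{\beta,1\}$.*

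*For $\beta\ge1$, all hard instances are nonincreasing in price.*

We outline the construction here and give the proof in Appendix B. Start from a sine-positive curve whose revenue has a flat top, and hide a bump of width $w$ at a point $x_i$ of that top. The bump's sine coefficients contain the factor $2\cos(\xi x_i)$, which changes sign. A companion bump at the choke price turns this factor into $2+2\cos(\xi x_i)\ge0$.

The companion does not depend on $x_i$. It warns the seller that a bump may exist without saying where, so the search is as hard as before. This gives (a). A bump of height at most $cw^2$ needs no companion, because the spectrum of the base curve absorbs it. This gives (b). Under Gaussian noise the companion is too expensive to detect, which gives (c).

## 5 ALGORITHM AND REGRET ANALYSIS

### 5.1 Algorithm Description

The classes $\mathcal P\cap\mathcal H(\beta,L)$ are nested, so $\beta$ is not identifiable. Our policy estimates the bound in Lemma 2 instead.

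> **Probe$(n)$**
>
> Let $\gamma=3\ell/n$. For $i=0,\dots,J$, post $n$ independent discounts that are uniform on $[0,u_i]$. Let $\hat A_i$ be the mean observed demand, and put $\rho_i=2(\hat A_i\gamma)^{1/2}+4\gamma$. Return
> $$U_j=\sum_{i=j}^J\big[4(\hat A_i+\rho_i)-2(\hat A_{i-1}-\rho_{i-1})\big],\qquad1\le j\le J.$$

> **Algorithm 2: Choke-price probing with parameter $m\in[1/2,3/5]$**
>
> 1. Let $n_0=\lceil T^m\rceil$, and let $j_0$ be the least $j\ge1$ with $u_j\le n_0^{-1/3}$. Run Probe$(n_0)$.
> 2. If $U_{j_0}\le\ell^3n_0^{-2/3}$, set $B=n_0$.
> 3. Otherwise run Probe$(\lceil T^{3/5}\rceil)$. Using its output, let $\hat\jmath$ minimize $\sqrt{T/u_j}+TU_j$ over the $j$ with $u_j\le T^{-1/5}$, and set $B=\sqrt{T/u_{\hat\jmath}}$.
> 4. Run Algorithm 1 with budget $B$ in the remaining periods.

The policy stops whenever the horizon ends. The parameter $m$ selects a curve in (1), and $m=3/5$ gives adaptation on all of $(0,2]$.

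The intuition for the threshold is as follows. Let $\beta\ge1$. Within distance $h$ of the choke price, demand has mean $O(h)$, and hence variance $O(h)$. Measuring roughness of size $h^\beta$ there takes about $h^{1-2\beta}$ periods. Searching for a bump of that size costs regret of about $h^{-1-\beta}$. The measurement is no more expensive than the search exactly when $\beta\le2$.

### 5.2 Accuracy of Estimation

**Lemma 3.** *Let $F\in\mathcal P$. With probability at least $1-2(J+1)T^{-3}$, the output of Probe$(n)$ satisfies, for all $1\le j\le J$,*
$$E_2(u_j)\le U_j+\omega_T,\qquad 0\le U_j\le C\ell^2\Big(E_1(2u_j)+\sqrt{u_j/n}+n^{-2/3}\Big),$$
*where $C$ depends only on $p_{\min}$.*

The proof is in Appendix C.2.

### 5.3 Regret Analysis

Part (a) of the next theorem holds for each individual curve, whether or not its approximation error follows a power law.

**Theorem 3.** *Let $\pi$ be Algorithm 2 with parameter $m$.*

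*(a) For every $F\in\mathcal P$,*
$$R_T^\pi(F)\le C\ell^6\Big[T^{1-2m/3}+\inf_{0<h\le b}\big\{\sqrt{T/h}+TE_1(h)\big\}\Big],$$
*where $C$ depends only on $p_{\min}$. In particular, for $m=3/5$, all $\beta\le2$ and all $L\ge1$,*
$$R_T^\pi(\mathcal P,\beta,L)\le C\ell^6L^{\frac1{2\beta+1}}T^{\theta(\beta)}.$$

*(b) For fixed $\beta\ge2$ and $L$, $R_T^\pi(\mathcal P,\beta,L)=\widetilde O\big(T^m+T^{1-m\beta/(\beta+1)}\big)$.*

*Proof.* By enlarging $C$, we may assume that $T$ is large in terms of $p_{\min}$. We work on the event of Lemma 3 for each probe. The complement contributes $O(1)$ to the regret.

(a) It suffices to treat $h\in[1/T,T^{-1/5}]$. For smaller $h$ the bound exceeds $T$. For larger $h$ it follows from the case $h=T^{-1/5}$, because $E_1$ is nondecreasing and
$$T^m\le T^{3/5}\le T^{1-2m/3}.$$
Put $\Gamma=T^{1-2m/3}+\sqrt{T/h}+TE_1(h)$. The probes cost $O(\ell\Gamma)$.

On an interval of length $h$, the best affine approximation to $F$ has error at most $1/2$, so its slope is at most $2/h$ in absolute value. Hence
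$$T\omega_T\le2TE_1(h)+2/h\le2\Gamma.$$

Suppose the test in Step 2 passes. Apply Lemma 1 at scale $u_{j_0}\ge(b/2)n_0^{-1/3}$, using
$$E_\ell(u_{j_0})\le E_2(u_{j_0})\le\ell^3n_0^{-2/3}+\omega_T.$$
Step 4 then costs at most $C\ell^4(n_0+Tn_0^{-2/3}+T\omega_T)=O(\ell^4\Gamma)$.

Suppose the test fails. By Lemmas 1 and 3 at scale $u_{\hat\jmath}$, Step 4 costs at most
$$C\ell^4\Big(\sqrt{T/u_{\hat\jmath}}+TU_{\hat\jmath}+T\omega_T\Big).$$
Compare $\hat\jmath$ with the index $j$ for which $h/2<2u_j\le h$. Since $u_j\le T^{-1/5}$ and the second probe has $n\ge T^{3/5}$, Lemma 3 gives
$$TU_j\le C\ell^2\big(TE_1(h)+T^{3/5}\big).$$
The cost is therefore $O(\ell^6\Gamma)$. For the Hölder bound, take $h=(L^2T)^{-1/(2\beta+1)}$.

(b) Here $E_1(h)\le Lh^2$, so Lemma 3 gives $U_{j_0}\le C(L+1)\ell^2n_0^{-2/3}$. For large $T$ the test passes, and probing costs $O(\ell T^m)$. Apply Lemma 1 with $B=n_0$ and $h=n_0^{-1/(\beta+1)}$. For large $T$ we have $E_\ell(h)\le Lh^\beta$ and $T\omega_T\le L$, which gives the claim. ∎

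**Remark.** Only the rough part of demand needs to be sine-positive. Suppose $F=G+H$, where $G\in\mathcal K$, $H(0)=0$, and $H'$ is $\Lambda$-Lipschitz. Then Theorem 3 holds for the same policy, with $C(1+\Lambda)$ in place of $C$ (Appendix A.2). This covers every twice continuously differentiable demand curve with $f(1)=0$.

**Theorem 4.** *A function $\vartheta$ is attainable on $\mathcal P$ if and only if $\vartheta\ge\vartheta_m$ for some $m\in[1/2,3/5]$, with $\vartheta_m$ as in (1).*

*Proof.* Theorem 3(a) for $\beta<2$ and Theorem 3(b) for $\beta\ge2$ show that Algorithm 2 attains $\vartheta_m$.

Conversely, let $\vartheta$ be attainable and put $m=\inf\vartheta$. Theorem 2(a) gives $\vartheta\ge\theta$, so $m\ge1/2$. Apply Theorem 2(b) with $B=T^{\vartheta(\alpha)+\varepsilon}$. Letting $\varepsilon\to0$ and $\vartheta(\alpha)\to m$ gives $\vartheta(\beta)\ge1-ms/(s+1)$. Thus $\vartheta\ge\vartheta_m$ if $m\le3/5$. If $m>3/5$, then $\vartheta\ge\max\{3/5,\theta\}=\vartheta_{3/5}$. ∎

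Formula (1) also settles adaptation between two exponents $\beta<\alpha$. If $\alpha>2$, optimality at $\alpha$ forces $m=\theta(\alpha)$. Substituting this value shows that both minimax exponents are attainable together exactly when
$$\alpha\le2\qquad\text{or}\qquad\beta\le\frac{2\alpha+2}{2\alpha-1}.$$

For $m=1/2$, Algorithm 2 has regret $\widetilde O(T^{2/3})$ on Lipschitz curves in $\mathcal P$, while its exponent tends to $1/2$ as $\beta\to\infty$. By Theorem 1(c), any policy with the latter property on $\mathcal M_1$ has exponent at least $3/4$ on Lipschitz curves.

## 6 CONCLUSION

Adaptation at full complexity does not require an assumption that reveals the smoothness level. Sine-positivity is one convex condition that suffices, and it does so exactly up to two derivatives. Its scope is limited in two further ways. The seller must be able to probe near a known choke price, and by Theorem 2(c) the gain for $\beta\ge1$ disappears under homoscedastic Gaussian noise.

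We leave open whether a comparably natural, constant-free constraint works for all $\beta$. We also do not know whether the hard instances of Theorem 2 can be taken from the smaller family of Example 2.

---

# Supplementary Materials

## A PROOFS ON SINE-POSITIVITY

### A.1 Membership Criteria

Let $H$ be smooth on $[0,\infty)$, with $H(0)=0$ and $H'$ compactly supported. Define
$$\widehat H(\xi)=\int_0^\infty H'(y)\cos(\xi y)\,dy.$$
Two integrations by parts give $\widehat H(\xi)=O((1+\xi^2)^{-1})$. Cosine inversion followed by integration in $x$ gives
$$H(x)=\frac2\pi\int_0^\infty\widehat H(\xi)\frac{\sin\xi x}{\xi}\,d\xi.$$
Truncated Riemann sums approximate this integral uniformly on $[0,b]$. Hence
$$\widehat H\ge0\quad\Longrightarrow\quad H\in\mathcal K.\tag{A.1}$$
If $H'$ also vanishes near $0$, the integrations by parts have no boundary terms. For every $\tau>0$ we then have
$$(1+\tau^2\xi^2)|\widehat H(\xi)|\le\|H'\|_1+\tau^2\|H'''\|_1.\tag{A.2}$$

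For Example 2, the difference $Y-Y'$ has characteristic function $\phi(\xi)=|\mathbb Ee^{\mathrm i\xi Y}|^2\ge0$. With $W$ an independent standard normal variable,
$$\mathbb P(|Y-Y'+\sigma W|\le x)=\frac2\pi\int_0^\infty\phi(\xi)e^{-\sigma^2\xi^2/2}\frac{\sin\xi x}\xi\,d\xi,$$
and this function lies in $\mathcal K$. As $\sigma\to0$, these distribution functions converge to that of $|Y-Y'|$. The limit is continuous, so the convergence is uniform and the limit lies in $\mathcal K$.

### A.2 Proof of Lemma 2

Let $\eta=u_J$, so that $4\eta\le b/T$. With $V_1,\dots,V_4$ independent and uniform on $[0,1]$, define
$$\widetilde F(x)=\mathbb E\,F\big((1-4\eta/b)x+\eta(V_1+\dots+V_4)\big).$$
The argument of $F$ lies in $[0,b]$ and within $4\eta$ of $x$. Hence $\|F-\widetilde F\|_\infty\le\omega_T$.

Let $S(F)$ be the quantity $E_2(u_j)$ computed for $\widetilde F$. It suffices to prove that, on $\mathcal K$,
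$$\lambda_i(F)\ge0\qquad\text{and}\qquad S(F)\le\sum_{i=j}^J\lambda_i(F).\tag{A.3}$$
Here $S$ is a seminorm, each $\lambda_i$ is linear, and all are continuous in the uniform norm. It is therefore enough to check (A.3) for $F(x)=\sin\xi x$.

For this function, writing $y_i=\xi u_i$,
$$\lambda_i=\frac{4(1-\cos y_i)-(1-\cos2y_i)}{y_i}=\frac{2(1-\cos y_i)^2}{y_i}=\frac{8\sin^4(y_i/2)}{y_i}\ge0.$$
Also, $\widetilde F$ is a sinusoid with frequency at most $\xi$ and amplitude $16\sin^4(y_J/2)/y_J^4\le1$. There are three cases.

- **$y_j\le\pi$.** Taylor expansion at the midpoint of an interval gives $S(F)\le y_j^3/48$. Since $\sin(y_j/2)\ge y_j/\pi$, we have $\lambda_j\ge8y_j^3/\pi^4\ge S(F)$.
- **$y_J\le\pi<y_j$.** Some $i\in\{j+1,\dots,J\}$ has $y_i\in(\pi/2,\pi]$. On this interval, concavity gives $1-\cos y\ge2y/\pi$. Hence $\lambda_i\ge8y_i/\pi^2>1\ge S(F)$.
- **$y_J>\pi$.** The amplitude equals $2\lambda_J/y_J^3$, so $S(F)\le\lambda_J$.

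This proves (A.3). ∎

*Proof of the Remark after Theorem 3.* We have $S(H)\le C\Lambda u_j^2$ and $|\lambda_i(H)|\le C\Lambda u_i^2$. Applying (A.3) to $G$ gives
$$0\le S(F)\le\sum_{i\ge j}\lambda_i(F)+C\Lambda u_j^2.$$
So the first inequality and the nonnegativity claim of Lemma 3 hold with $U_j+C\Lambda u_j^2$ in place of $U_j$. The proof of the upper bound on $U_j$ uses only $F(0)=0$. Algorithm 2 relies on $U_j$ only at scales $u_j\le T^{-m/3}$, so the extra regret is $O(\ell^4\Lambda T^{1-2m/3})$. ∎

## B PROOFS OF LOWER BOUNDS

### B.1 A Sine-Positive Curve with Flat Revenue

Fix a smooth $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$, such that $\Phi'$ is nonnegative, nonincreasing and convex. Integration by parts gives
$$\widehat\Phi(\xi)=\xi^{-2}\int_0^\infty(1-\cos\xi y)\,\Phi'''(y)\,dy>0.$$
The function $\widehat\Phi$ is continuous, $\widehat\Phi(0)=1$, and $\xi^2\widehat\Phi(\xi)\to\int\Phi'''>0$ as $\xi\to\infty$. Hence $\widehat\Phi(\xi)\ge c_0/(1+\xi^2)$ for some $c_0>0$.

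Let $\zeta=\min\{b/4,\,1/16,\,c_0/24\}$. Choose smooth $[0,1]$-valued cutoffs as follows:

- $\chi_1$ is nondecreasing, equals $0$ on $[0,\zeta/2]$, and equals $1$ on $[\zeta,\infty)$;
- $\chi_2$ equals $1$ on $[0,3\zeta]$ and $0$ on $[4\zeta,\infty)$.

Put
$$D(x)=\chi_1(x)\int_0^x\frac{\chi_2(y)}{(1-y)^2}\,dy.$$
Then $D$ is nondecreasing and $\|D'\|_1=\sup D\le6\zeta\le c_0/4$. On $[0,b]$ we have $D(x)\le x/(1-x)$, with equality on $[\zeta,3\zeta]$.

Choose $0<\tau\le\zeta/2$ with $\tau^2\|D'''\|_1\le c_0/4$, and set
$$F_0(x)=\tfrac12\big(\Phi(x/\tau)+D(x)\big).$$
By (A.2),
$$\widehat{F_0}(\xi)\ge\frac{c_0}{4(1+\tau^2\xi^2)}\ge\frac{c_0}{4(1+\xi^2)}.\tag{B.1}$$
The curve $F_0$ is smooth and nondecreasing, with values in $[0,11/16]$. Its revenue is at most $1/2$, with equality on $[\zeta,3\zeta]$. Its derivative is bounded away from zero on $[\zeta,3\zeta]$ and near $0$.

### B.2 Hard Instances

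Let $\varphi\ge0$ be a nonzero smooth even function that is supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$. Let $Q$ be the positive multiple of $-(\varphi*\varphi)'$ with $\max Q=1$. It is odd and supported in $[-1,1]$. It is nonnegative on $[0,\infty)$, because
$$-(\varphi*\varphi)'(x)=\int_0^\infty(-\varphi'(y))\big(\varphi(x-y)-\varphi(x+y)\big)\,dy.$$
The Fourier transform of $\varphi*\varphi$ is the square of a real function. Therefore $Q(x)=\int_0^\infty a(\xi)\sin(\xi x)\,d\xi$ for a rapidly decaying $a\ge0$.

Fix a smooth $\psi\ge0$ supported in $[\zeta,2\zeta]$ with $\max\psi=1$. For a small width $w$, choose $N=\lfloor\zeta/(2w)\rfloor$ disjoint intervals $I_i=(x_i-w,x_i+w)$ in $[2\zeta,3\zeta]$. For an exponent $s\ge\beta$ and a small constant $\kappa\in(0,1)$, let $\delta=\kappa w^s$. Given a base curve $F_*$, define
$$G_0=F_*+\frac\delta2\psi,\qquad G_i=G_0+\delta Q\Big(\frac{x-x_i}w\Big)\quad(1\le i\le N).$$
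The versions with a companion bump are
$$G_i^+=G_i+2\delta Q(x/w)\quad(0\le i\le N).$$
For $\mathcal P$ we take $F_*=F_0$. For $\mathcal M_k$ we take the constant-revenue curve $F_*(x)=p_{\min}/(2(1-x))$, and use no companion.

The following statements hold once $\kappa$ and $w$ are small enough.

**Smoothness and range.** Since $s\ge\beta$, all these curves lie in $\mathcal H(\beta,L)$, and $G_0\in\mathcal H(\alpha,L)$, for an $L$ independent of $w$. They take values in $[0,1]$ and are bounded away from $0$ and $1$ on $[\zeta,3\zeta]$.

**Membership in $\mathcal M_k$.** Every derivative of the base is at least $p_{\min}/2$. If $s\ge k$, the derivatives of the perturbations up to order $k$ are $O(\kappa)$. Hence $G_0,\dots,G_N\in\mathcal M_k$.

**Membership in $\mathcal P$.** By (A.1), (A.2) with $\tau=1$, and (B.1), we have $G_0\in\mathcal P$. If $s\ge2$, then $H=G_i-F_0$ satisfies
$$\|H'\|_1+\|H'''\|_1\le C\delta w^{-2}\le C\kappa,$$
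so $G_i\in\mathcal P$ by the same argument.

For any $s$, note that $Q((x+x_i)/w)=0$ when $x\ge0$. Adding this zero term gives
$$2Q\Big(\frac xw\Big)+Q\Big(\frac{x-x_i}w\Big)=\int_0^\infty2a(\xi)\Big(1+\cos\frac{\xi x_i}w\Big)\sin\frac{\xi x}w\,d\xi,$$
which lies in $\mathcal K$. So does $Q(x/w)$. Hence $G_0^+,\dots,G_N^+\in\mathcal P$ for every $s$.

If $s\ge1$, the perturbations have slope $O(\kappa)$ and are supported where $F_0'$ is bounded below by a positive constant. All the curves are then monotone.

**Revenue gaps.** Let $r_*$ be the maximal revenue of the base. Discounts in $[\zeta,3\zeta]$ correspond to prices above $3/4$. For the base $F_0$, revenue on $[0,w]$ is below $1/4$, with or without the companion. Consequently, in both versions:

- Under instance $0$, the maximal revenue lies in $[r_*+3\delta/8,\ r_*+\delta/2]$. Every point of $\bigcup_iI_i$ has gap at least $\delta/4$.
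- Under instance $i\ge1$, the maximal revenue is at least $r_*+3\delta/4$. Every point outside $I_i$ has gap at least $\delta/4$.

### B.3 Proof of Theorem 2 and Theorem 1(b, c)

Let $\mathbb P_i$ be the law of the history under instance $i$, and let $Z_i$ count the periods spent in $I_i$. Choose $i\ge1$ to minimize $\mathbb E_0Z_i$. Then $\mathbb E_0Z_i\le T/N\le T/4$.

If $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/8$, Pinsker's inequality gives $\mathbb E_iZ_i\le T/4+T/4$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac18\quad\Longrightarrow\quad\text{the regret under instance }i\text{ is at least }T\delta/8.\tag{B.2}$$
When the two instances differ only on $I_i$, the chain rule and the Bernoulli bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C\delta^2\,\mathbb E_0Z_i,\tag{B.3}$$
with $C$ independent of $\kappa$.

**Minimax bounds.** For $\mathcal P$, use the family $(G_i^+)$ with $s=\beta$. For $\mathcal M_k$, use $(G_i)$ with $s=\max\{\beta,k\}$. Take $w=T^{-1/(2s+1)}$. The right side of (B.3) is at most $C\delta^2T/N\le C\kappa^2$. For small $\kappa$, (B.2) gives regret at least $\kappa T^{\theta(s)}/8$.

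This proves Theorem 2(a) and the lower bound in Theorem 1(b). The upper bound in Theorem 1(b) follows from Theorem 1(a) when $\beta\le k$, and from Lemma 1 when $\beta>k$.

**Adaptation bounds.** Use the family $(G_i)$, with $s=\max\{\beta,2\}$ for $\mathcal P$ and $s=\max\{\beta,k\}$ for $\mathcal M_k$. Take $w=B^{-1/(s+1)}$. The regret under $G_0$ is at most $B$, so $\mathbb E_0Z_i\le4B/(\delta N)$. The right side of (B.3) is at most $CB\delta w=C\kappa$. By (B.2), the regret under $G_i$ is at least $\kappa TB^{-s/(s+1)}/8$. This proves Theorems 2(b) and 1(c).

**Gaussian noise.** Take $s=\max\{\beta,1\}$ and $w=B^{-1/(s+1)}$, and compare $G_0$ with $G_i^+$. The interval $I_i$ contributes at most $C\kappa$ to the divergence, as before. Under $G_0$, every point of $[0,w]$ has gap at least $1/4$, so that interval is visited at most $4B$ times in expectation. It contributes at most
$$\tfrac12(2\delta)^2\cdot4B=8\kappa^2w^{s-1}\le8\kappa^2.$$
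Thus (B.2) applies again, which proves Theorem 2(c). ∎

## C PROOFS OF REGRET UPPER BOUNDS

### C.1 Proof of Lemma 1

Restricting prices to the grid costs at most $T\omega_T+1$. We measure gaps from the best grid point.

By Hoeffding's inequality, a sample mean in phase $i$ errs by more than $\epsilon_i$ with conditional probability at most $2T^{-4}$. At most $T$ batches are started. At an additive cost of $O(1)$, we may assume that no such error occurs.

Put $\epsilon=\max\{E_\ell(h),\,1/(Bh),\,T^{-1/2}\}$, and call phase $i$ *valid* if $\epsilon_i\ge\epsilon$. The valid phases form an initial segment of length at most $\ell$. In a valid phase the cells have length at most $1/(B\epsilon_i)\le h$. So on each cell, $F$ is within $\epsilon_i$ of a polynomial of degree at most $\ell$.

Consider a cell with $\ell+1$ nodes. The value of a Lagrange basis polynomial at an active point is a ratio of Vandermonde determinants whose denominator is maximal. It is thus at most $1$ in absolute value. Interpolation reproduces polynomials of degree at most $\ell$, so at every active point
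$$|\hat r-r|\le(\ell+1)\cdot2\epsilon_i+\epsilon_i=K\epsilon_i.$$
In the other cells every active point is a node, and the same bound holds.

By induction, the best grid point survives every valid phase, and the survivors of valid phase $i$ have gap at most $4K\epsilon_i$. Points posted during valid phase $i$ therefore have gap at most $8K\epsilon_i$, which is trivially true for $i=1$. That phase costs at most
$$N_i(\ell+1)\cdot2\ell\epsilon_i^{-2}\cdot8K\epsilon_i\le C\ell^3(B+\epsilon_i^{-1})\le C\ell^3B.$$

After the last valid phase, every active point has gap at most $8K\epsilon$. This also holds if no phase is valid, since then $\epsilon>1/2$. The active set only shrinks and is never empty, so all later periods cost at most $8K\epsilon T$ in total. Summing these bounds proves the lemma. ∎

### C.2 Proof of Lemma 3

**Concentration.** The observations averaged in $\hat A_i$ are independent, lie in $[0,1]$, and have mean $A_i$. Their variance is therefore at most $A_i$. By Bernstein's inequality, with the stated probability, for all $i$,
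$$|\hat A_i-A_i|\le\sqrt{2A_i\gamma}+\gamma\le A_i/2+2\gamma.$$
This gives $A_i\le2\hat A_i+4\gamma$ and $\hat A_i\le\frac32A_i+2\gamma$. Hence
$$|\hat A_i-A_i|\le\rho_i\le C\big(\sqrt{A_i\gamma}+\gamma\big).$$
It follows that
$$\sum_{i\ge j}\lambda_i\le U_j\le\sum_{i\ge j}(\lambda_i+8\rho_i+4\rho_{i-1}).\tag{C.1}$$
Lemma 2 now gives $U_j\ge0$ and $E_2(u_j)\le U_j+\omega_T$.

**Size of the $\lambda_i$.** Let $h=2u_j$ and $e=E_1(h)$. Choose $P(x)=a_0+a_1x$ within $e$ of $F$ on $[0,h]$. Since $F(0)=0$, we have $|a_0|\le e$. For $i\ge j$,
$$\lambda_i(F)=\lambda_i(F-P)+2a_0\le8e.$$

**Size of the variances.** For $y\le h/2$, the second differences of $F$ with step $y$ are at most $4e$ in absolute value. If $\nu$ is a positive integer with $\nu y\le b$, summing them gives
$$1\ge F(\nu y)\ge\nu F(y)-2\nu^2e.$$
Taking $\nu=\lfloor\min\{b/h,\,e^{-1/2}\}\rfloor\ge1$ yields $F(y)\le2h/b+4\sqrt e$. Since $F(2y)\le2F(y)+4e$, we obtain $F\le C(u_j+\sqrt e)$ on $[0,h]$.

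For $i\ge j-1$, it follows that
$$\rho_i\le C\ell\Big(\sqrt{u_j/n}+e^{1/4}n^{-1/2}+n^{-1}\Big).$$
The weighted arithmetic–geometric mean inequality gives $e^{1/4}n^{-1/2}\le e+n^{-2/3}$. Substituting into (C.1), which has $O(\ell)$ terms, completes the proof. ∎

### C.3 Proof of Theorem 1(a)

Constants in this proof depend on $k$ and $p_{\min}$. The *nodes* of a closed interval are $k+1$ equally spaced points $y_0<\dots<y_k$, including its endpoints.

**Two classical facts.** Let $g$ have nonnegative divided differences of order $k$.

First, $\sup|g|\le C\max_i|g(y_i)|$ on any interval. To see this, interpolate $g$ at $y_0,\dots,y_{k-1}$, and separately at $y_1,\dots,y_k$. By Newton's formula, the two errors at a point $x$ that is not a node are nonnegative multiples of $\prod_{i<k}(x-y_i)$ and $\prod_{i>0}(x-y_i)$. These products have opposite signs, so $g(x)$ lies between the two interpolants. Both interpolants are bounded by $C\max_i|g(y_i)|$.

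Second, $g$ cannot alternate strictly in sign at $k+2$ points. Otherwise the first or the last $k+1$ of them would have a negative divided difference.

**Consequences for revenue.** Let $h_\epsilon=(\epsilon p_{\min}^{k+1}/4)^{1/k}$. Take a level $v\in[0,1]$ and an interval $I$ with $|I|\le h_\epsilon$. Let $P$ be the Taylor polynomial of degree $k-1$ of $v/(1-x)$ at a point of $I$. Then $g=F-P$ has nonnegative divided differences of order $k$, and
$$|r(x)-v-(1-x)g(x)|\le\epsilon/4\quad\text{on }I.$$
The two facts give the following, for a constant $K'\ge5$.

1. If $|r-v|\le5\epsilon$ at the nodes of $I$, then $|r-v|\le K'\epsilon$ on $I$.
2. At most $k$ subintervals of $I$ with disjoint interiors can each contain both a point with $r\ge v+\epsilon/2$ and a point with $r\le v-\epsilon/2$.

**Policy.** Maintain a family of *pieces*, each a dyadic subinterval of $[0,b]$ or a single point. A point is its own only node. Start with $[0,b]$. For $\epsilon=1/2,1/4,\dots$, as long as $\epsilon\ge\epsilon_*=T^{-k/(2k+1)}$, run the following phase.

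- Bisect all intervals until their lengths are at most $h_\epsilon$.
- Examine each piece by posting each of its nodes $2\ell\epsilon^{-2}$ times.
- If two mean revenues in a piece differ by more than $4\epsilon$, replace the piece by its halves and examine them. If its length is at most $1/T$, replace it by its right endpoint instead and examine that point.
- Otherwise, assign the piece one of its mean revenues as its value.
- At the end of the phase, discard the pieces whose value is more than $2K'\epsilon$ below the largest value.

After the last phase, post any surviving point.

**Gaps.** As in Appendix C.1, we may assume that all sample means are accurate to within $\epsilon$. By consequence 1, $r$ is within $K'\epsilon$ of a piece's value throughout that piece. The piece with the largest supremum of $r$ is therefore not discarded.

Since $F$ is nondecreasing, replacing short intervals by their right endpoints lowers the best available revenue by at most $1/T$ per phase. For large $T$ the total loss is at most $\ell/T\le\epsilon_*$. Hence every survivor of phase $\epsilon$ has gap $O(\epsilon)$. Every point of a piece examined during that phase also has gap $O(\epsilon)$, because it survived phase $2\epsilon$ or because $\epsilon=1/2$.

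**Number of pieces.** The initial bisections in phase $\epsilon$ add $O(1/h_\epsilon)$ pieces. On an interval that is replaced after examination, $r$ oscillates by more than $2\epsilon$ and stays within $O(\epsilon)$ of $r^*$. Such an interval contains points as in consequence 2 for one of $O(1)$ levels $v\in\epsilon\mathbb Z\cap[0,1]$.

There are $O(1/h_\epsilon)$ maximal dyadic intervals of length at most $h_\epsilon$, and $O(\ell)$ possible dyadic lengths. For each maximal interval, each length and each level, consequence 2 allows at most $k$ replacements. Phase $\epsilon$ thus creates $O(\ell\epsilon^{-1/k})$ pieces. The pieces inherited from earlier phases form a geometric sum of the same order.

**Regret.** Phase $\epsilon$ costs
$$O\big(\ell\epsilon^{-1/k}\cdot\ell\epsilon^{-2}\cdot\epsilon\big).$$
Summing over the phases and adding the final periods gives
$$O\big(\ell^2\epsilon_*^{-1-1/k}+T\epsilon_*\big)=O\big(\ell^2T^{\theta(k)}\big).\qquad∎$$
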